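# Technical Report: Planning Once against the Densest Clutter for Disk Rearrangement among Unknown, Widely Separated Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential drive robot with a gripper must rearrange $n$ disks in a known, possibly nonconvex floor plan that also holds unknown convex obstacles. The obstacles keep a distance $\sigma$ from one another, from the walls, and from the start and goal placements. We show that for large $\sigma$ one environment is essentially the hardest, namely the clutter of largest area. Once $\sigma$ exceeds $C\varepsilon^{-4}$ body radii, a plan for that clutter, thickened by $\varepsilon\sigma/2$, can be executed in every $\sigma$-separated clutter with short-range sensing and no replanning. At the price of a constant factor in separation, one plan can be executed without even changing its sequence of grasps. Planning on the empty floor, by contrast, requires $\sigma$ of order $\sqrt n$ body radii in the worst case. We assume that the disk circumscribing the robot and its load meets no other object at each planned grasp and release. We also assume that the robot is no larger than the objects, or that the objects are congruent and more than a third of its radius.

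## I. INTRODUCTION

In this paper, we ask how much a robot loses by committing to an assembly plan before it has seen the room. The setting is the instance of the Warehouseman's Problem [2] studied by Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek [1]. A deliberative planner works offline from the floor plan, and a reactive controller executes its output among separated convex obstacles that are discovered on the way.

### A. Motivation and Related Work

In [1], objects are carried directly to their goals, so an unexpected obstacle calls for a detour. General rearrangement tasks [3] also require temporary placements. An obstacle may then occupy the very space in which the plan puts objects down, and no detour repairs this. It is not clear that any single plan can serve all environments, even when each environment has a plan of its own.

Later work extends the architecture to certain nonconvex obstacles [4], to blocking objects handled at execution time [5], and to a richer interface between the layers [6]. Relocation decisions can also be made online as a map is built [7]. What we want is a form of the downward refinement property [8], for which pessimistic descriptions of actions are a familiar tool [9]. The difficulty is to be pessimistic without rejecting tasks that could have been guaranteed. We know of no earlier result that bounds this loss against a planner who is shown the obstacles.

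Several of our tools are borrowed. Counting simultaneously displaced objects comes from work on running buffers [10], and circling obstacles from the bug algorithms [11]. Removing balls in the order of their centers is classical [12]. Our dense storage rule imitates paged computer memory [13].

### B. Contributions

Let $b$ be the robot radius plus the largest object radius. Under the restrictions on sizes and grasps in Section II, we prove the following.

1. If $\sigma\ge Cb/\varepsilon^4$, a plan for a slightly thickened densest clutter can be executed online in every $\sigma$-separated clutter (Theorem 1). The thickened clutter is itself $(1-\varepsilon)\sigma$-separated. One ordinary planning problem therefore either yields a guarantee at separation $\sigma$, or exhibits an environment with no plan at separation $(1-\varepsilon)\sigma$.
2. If $\eta\ge b$ and every $\eta$-separated clutter admits a plan with at most $m$ grasps, then one fixed sequence of at most $m$ grasps succeeds online in every $C\eta$-separated clutter (Theorem 2).
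3. Planning on the empty floor is sound when $\sigma\ge Cb\sqrt n$. This order is necessary for congruent objects larger than half the robot's radius (Theorem 3).

The constants depend only on ratios of radii. They do not depend on the floor plan, the task, or the numbers of objects and obstacles. They are large, however, and the results do not reach the separation $2b$ used in [1]. Unlike [1], we also impose the full separation around start and goal placements. We make no claim about distance traveled.

### C. Organization of the paper

Section II states the problem and Section III describes the offline geometry. Sections IV and V develop navigation and storage among the unknown obstacles. Section VI assembles the executor and proves the main theorems. Section VII treats the empty floor and nonconvex obstacles, and Section VIII concludes.

## II. PROBLEM FORMULATION

The workspace $\mathcal W\subset\mathbb R^2$ is compact. The robot is a disk of radius $r$ with center $\mathbf x$ and heading $\psi$, governed by
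$$\dot{\mathbf x}=v(\cos\psi,\sin\psi),\qquad \dot\psi=\omega .$$
The inputs are bounded, measurable and of either sign, so every motion can be reversed. The objects are disks with radii $\rho_1,\dots,\rho_n\in[\rho_-,\rho_+]$ and prescribed start and goal positions. Put $b=r+\rho_+$.

An object moves only while gripped, and one object is gripped at a time. Its center is then $\mathbf x+(r+\rho_i)(\cos\psi,\sin\psi)$. The closed *circumscribed disk* of the pair has radius $r+\rho_i$ and center $\mathbf x+\rho_i(\cos\psi,\sin\psi)$. All its points are at distance less than $2b$ from $\mathbf x$.

**Assumption 1 (Sizes).** Either $r\le\rho_-$, or all objects have the same radius $\rho$ and $r<3\rho$.

This assumption is in force throughout. The letter $C$ denotes constants that depend only on the ratios $r:\rho_-:\rho_+$.

Let $K$ be the union of the closure of $\mathbb R^2\setminus\mathcal W$, the robot's initial disk, and the objects' start and goal disks.

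**Definition 1.** A *$\sigma$-separated clutter* is a finite family of nonempty compact convex sets, called obstacles, at distance at least $\sigma$ from one another and from $K$. Points and segments are allowed.

A motion is *collision-free* if all bodies stay in $\mathcal W$ and their interiors avoid one another and the obstacles. A *transit* is a motion of the unloaded robot. A *transfer* consists of a grasp, a loaded motion and a release.

**Definition 2.** A *plan* in a given clutter is a finite, collision-free sequence of transits and transfers that brings every object to its goal. At each instant of grasp or release, the circumscribed disk must meet no other object.

The last condition is a weak form of a convention in [1], where the loaded robot is steered as its circumscribed disk. Here the pair may squeeze through narrower gaps between a grasp and a release, and an object may be moved any number of times.

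The *executor* knows the task, $\sigma$, a plan and its own pose. It senses the distance and direction to the nearest obstacle when that distance is at most $4b$. As usual for bug algorithms, sensing and curve following are exact. The executor *succeeds* if it brings all objects to their goals in finite time without collision.

We write $|S|$ for area and $S^t$ for the open $t$-neighborhood of $S$. For compact $S$, put $v_S(t)=|S^t\setminus S|$, with $v_S(0)=0$. Kneser's inequality [14] states that
$$v_S(\lambda u)-v_S(\lambda t)\le\lambda^2\big(v_S(u)-v_S(t)\big)\qquad(0\le t\le u,\ \lambda\ge1).\tag{1}$$
For a convex obstacle $O$, Steiner's formula states that
$$v_O(t)=P_O\,t+\pi t^2\qquad\text{for some }P_O\ge0.\tag{2}$$

## III. DELIBERATIVE PLANNER

The deliberative planner may be any method that finds plans in a known environment. We specify only the environment that it is given.

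### A. Densest clutters

**Definition 3.** A $\sigma$-separated clutter is *$\delta$-densest* if no point can be added to it as a further obstacle, and its total area is within $\delta\sigma^2$ of the supremum over all $\sigma$-separated clutters.

The number of obstacles is bounded in terms of $\mathcal W$ and $\sigma$. Hence $\delta$-densest clutters exist for every $\delta>0$, and by Blaschke's selection theorem also for $\delta=0$.

For polygonal $\mathcal W$, rational data and $\delta>0$, such a clutter can be computed. Every planar convex body contains a $k$-gon with at least $1-7/k^2$ of its area [15]. It therefore suffices to maximize area over a bounded number of $k$-gons, for a large enough $k$, and then add points. Both steps are first-order problems over the reals. We do not claim that this is efficient.

### B. Halls

Every obstacle lies in the compact set $\Omega=\{\mathbf y:d(\mathbf y,K)\ge\sigma\}$. Call two points of $\Omega$ equivalent if they are joined by a finite chain in $\Omega$ with steps of length at most $\sigma$. There are finitely many classes, each compact, and every obstacle lies in one class.

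The *spine* $\Gamma$ of a class is the union of all segments of length at most $\sigma$ with both ends in the class. It is compact and polygonally connected. Its *hall* is
$$H=\Gamma^R,\qquad R=\sigma/4 .$$
Halls are determined by the known data.

**Lemma 1.** Halls are at distance at least $\sigma/2$ from $K$ and at least $\sigma/5$ from one another.

*Proof.* For $\mathbf y=(1-\theta)\mathbf y_0+\theta\mathbf y_1$ with $\theta\in[0,1]$, and any point $\mathbf q$,
$$\|\mathbf q-\mathbf y\|^2=(1-\theta)\|\mathbf q-\mathbf y_0\|^2+\theta\|\mathbf q-\mathbf y_1\|^2-\theta(1-\theta)\|\mathbf y_0-\mathbf y_1\|^2.\tag{3}$$
One application shows that a spine is at distance at least $\sqrt3\sigma/2$ from $K$. Two applications show that different spines are at least $\sigma/\sqrt2$ apart. Subtract $R$ and $2R$, respectively. ∎

Given a $\sigma$-separated clutter and a hall, define
$$F=H\setminus\bigcup O,\qquad F_t=\Gamma^{R-t}\setminus\bigcup O^t,$$
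where the unions run over the obstacles. The *guaranteed area* $A(H)$ is the infimum of $|F|$ over all $\sigma$-separated clutters.

**Lemma 2.** For $0<t<R$:

(i) $|F|\ge\pi R^2$.

(ii) $|\Gamma^{R+t}\setminus H|\le(3t/R)|F|$.

(iii) $|F\setminus F_t|\le(3t/R)|F|$.

(iv) If the clutter is $\delta$-densest, then $A(H)\ge(1-6\delta)|F|$.

*Proof.* The collars $O^R\setminus O$ of the obstacles in $H$ are disjoint subsets of $F$. Also $H\setminus\Gamma\subset F$, so $v_\Gamma(R)\le|F|$.

(i) If $H$ contains an obstacle, apply (2) to its collar. Otherwise $F=H$ contains a disk of radius $R$.

(ii) By (1), $v_\Gamma(R+t)\le(1+t/R)^2v_\Gamma(R)$, and $(1+t/R)^2-1\le3t/R$.

(iii) Put $q=1-t/R$. By (1), for every integer $k\ge0$,
$$q^{2k}\big(v_\Gamma(R)-v_\Gamma(qR)\big)\le v_\Gamma(q^kR)-v_\Gamma(q^{k+1}R).$$
Summing over $k$ gives $|H\setminus\Gamma^{R-t}|\le(1-q^2)v_\Gamma(R)\le(2t/R)|F|$. By (2), the obstacles in $H$ satisfy $\sum v_O(t)\le(t/R)\sum v_O(R)\le(t/R)|F|$. Add the two bounds.

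(iv) Different classes are more than $\sigma$ apart. We may therefore replace the obstacles in $H$ by those of any other $\sigma$-separated clutter and retain separation. This gains at most $\delta\sigma^2$ in area, so $|F|-A(H)\le\delta\sigma^2$. By (i), $\sigma^2\le6|F|$. ∎

## IV. REACTIVE PLANNING INSIDE A HALL

The executor follows the plan outside the halls. An object that the plan leaves inside a hall is instead stored wherever there turns out to be room in that hall.

From now on $\sigma\ge C_0b$, where $C_0\ge1000$ is fixed in Lemma 5.

### A. Lots and bays

Fix a length $L$ with $20b\le L\le R/12$. A *lot* is a closed square of the grid $L\mathbb Z^2$ contained in $\Gamma^{R-10b}$. Its *bay* is the concentric square of side $L-10b$.

In each lot choose finitely many test points, including the corners, so that every point of the lot is within $b$ of one of them. The lot is *usable* if all its test points are at distance at least $3b$ from the obstacles. A usable lot is at least $2b$ from the obstacles, and its bay is at least $7b$ from them.

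Since $(2-\sqrt2)L>10b$, every point of $F_{2L}$ lies in a usable lot. By Lemma 2(iii), every $\sigma$-separated clutter therefore leaves at least
$$\Big(1-\frac{6L}{R}\Big)\frac{A(H)}{L^2}\tag{4}$$
usable lots in $H$.

The executor keeps a table of *allocated* usable lots and their contents. It keeps no map of the obstacles. Every resting object will have its center either outside all halls or in an allocated bay.

### B. Path following and wall following

The *core* of a hall is $N=\{\mathbf y:d(\mathbf y,\Gamma)\le R-4b\}$. A *zone* is the open $3b$-neighborhood of an obstacle or of an allocated bay. The closures of the zones in the hall are pairwise disjoint and lie in $\Gamma^{R-10b}$. The *road* is $N$ with the zones removed.

A road point is at least $3b$ from the walls, the obstacles and the centers of resting objects. A robot centered there is thus collision-free at every heading, with or without a load.

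**Lemma 3.** Let the robot be at a road point and let $\mathbf y\in N$. Moving only on the road, it can in finite time reach $\mathbf y$ if $\mathbf y$ is a road point, and otherwise determine that it is not.

*Proof.* Each point of $N$ is joined to $\Gamma$ by a segment in $N$. There is therefore a known polygonal path in $N$ from the robot to $\mathbf y$. The robot follows it, turning in place at the corners.

When the path is about to enter a zone, the robot goes once around the boundary of that zone. This is a $C^1$ Jordan curve of bounded curvature that lies on the road. It is known from the table for a bay, and is followed by sensing for an obstacle. The robot records the last point of the path that lies on this curve, and drives along the curve to that point.

The rest of the path lies either wholly inside the zone or wholly outside it. In the first case $\mathbf y$ is not a road point. In the second the robot resumes, and never meets this zone again. There are finitely many zones. ∎

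To allocate a lot, the robot applies Lemma 3 to the test points of the unallocated lots in turn, until it finds a usable one. It then drives to a corner of that lot and enters the lot in the table. This succeeds whenever an unallocated usable lot exists, and it leaves the robot on the road. A lot is released when it is empty and the robot is back on the road.

## V. REACTIVE PLANNING FOR GRIPPING CONTACT

### A. Storing and fetching

To *insert* object $i$ at a point $\mathbf y$ of a bay, the robot goes to the point level with $\mathbf y$ and $3b$ to the right of the bay. It faces left, drives until the object is centered at $\mathbf y$, releases it and backs out. To *extract* an object, it reverses these steps. Both maneuvers begin and end on the road, and their straight parts stay within the lot.

**Lemma 4.** Insertion and extraction are collision-free if object $i$, placed at $\mathbf y$, overlaps no other object of the bay, and no center in the bay lies to the right of $\mathbf y$.

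*Proof.* Let object $k$ of the bay have center $\mathbf q$. For $t\ge0$,
$$\|\mathbf y+(t,0)-\mathbf q\|^2\ge\|\mathbf y-\mathbf q\|^2+t^2\ge(\rho_i+\rho_k)^2+t^2 .$$
The load is therefore clear. The robot's center has $t\ge r+\rho_i$. By Assumption 1, either $\rho_i\ge r$ or $\rho_i=\rho_k$, and in both cases the right side is at least $(r+\rho_k)^2$. ∎

We implement two symbolic actions, STORE and FETCH, by either of two rules.

*Sparse rule.* Each stored object has its own lot and sits at its center. STORE is one insertion and FETCH is one extraction.

*Paged rule.* Divide the plane into half-open squares of side $s=L-10b$, called *pages*. Each page that contains the planned center of a stored object is given a lot. Its stored objects sit in the bay at their planned positions, translated from the page to the bay. They do not overlap, since they do not overlap in the plan.

Under the paged rule, FETCH of object $i$ uses two spare lots:

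1. Extract the objects whose centers lie to the right of that of $i$, from right to left. Insert each in the first spare bay, at its position mirrored left to right.
2. Move $i$ to the second spare bay.
3. Return the objects of step 1, in the opposite order.
4. Extract $i$.

Mirroring reverses the horizontal order, so Lemma 4 applies to every step. STORE is the reverse procedure. A page holds at most $M=L^2/(\pi\rho_-^2)$ objects, so either action uses at most $2M+2$ grasps.

### B. Crossing the edge of a hall

The plan may put an object down just inside a hall while the robot is surrounded by objects just outside it. The next lemma shows that those objects cannot trap it.

**Lemma 5.** If $C_0$ is large enough, the following holds. Consider a pose with $\mathbf x\notin N$ at which object $i$, if gripped, has its center $\mathbf p$ in $H$. Suppose that the circumscribed disk meets no other object resting outside the halls. Then there is a motion from this pose to a road point, called a *ramp*, that is collision-free with or without object $i$. The ramp does not depend on the clutter or on the contents of the bays.

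*Proof.* Let $\mathbf c$ be the center of the circumscribed disk, and choose $\mathbf z\in\Gamma$ with $\|\mathbf p-\mathbf z\|<R$. Put $\Delta=\|\mathbf z-\mathbf c\|$ and $\mathbf e=(\mathbf z-\mathbf c)/\Delta$. Since $\|\mathbf p-\mathbf c\|=r$ and $\mathbf x\notin N$,
$$R/2\le R-5b\le\Delta<R+r .$$

First rotate the pair about $\mathbf c$ until its heading is $\mathbf e$. A unicycle can follow any continuous path of poses arbitrarily closely, with exact endpoints [16]. The circumscribed disk has positive distance from the objects outside the halls, so the rotation can be realized without touching them. Then drive straight until the robot's center is in $N$.

During this motion the robot's center stays more than $R-6b$ from $\Gamma$, so the motion ends at a road point. Both bodies stay at distances between $R-8b$ and $R+3b$ from $\Gamma$. They therefore avoid the obstacles and lots of $H$ and, by Lemma 1, the walls and the other halls.

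It remains to check the straight drive against an object $k$ whose center $\mathbf q$ is outside the halls. The center of the load stays on the segment from $\mathbf c$ to $\mathbf z$. So does the robot's center once it reaches $\mathbf c$, and until then the robot lies inside the original circumscribed disk.

Put $a=r+\rho_i+\rho_k\le2b$. We have $\|\mathbf q-\mathbf c\|\ge a$ and $\|\mathbf q-\mathbf z\|\ge R$. For $0\le t\le\Delta$, identity (3) gives
$$\|\mathbf q-(\mathbf c+t\mathbf e)\|^2\ge a^2-t\,\frac{a^2+\Delta^2-R^2}{\Delta}+t^2 .$$
Since $\Delta^2-R^2\le2r\Delta$, the fraction is at most $2h$, where $h=r+4b^2/R$. The squared distance is thus at least $a^2-h^2$.

We need this to be at least $(\rho_i+\rho_k)^2$ for the load and $(r+\rho_k)^2$ for the robot. With $r$ in place of $h$, the two margins are
$$a^2-r^2-(\rho_i+\rho_k)^2=2r(\rho_i+\rho_k)\ge4r\rho_-,$$
$$a^2-r^2-(r+\rho_k)^2=\rho_i^2+2\rho_i(r+\rho_k)-r^2\ge(3\rho_--r)(\rho_-+r).$$
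Both lower bounds are positive by Assumption 1. Choose $C_0$ so large that $h^2-r^2$ is smaller than both. ∎

## VI. LOW-LEVEL IMPLEMENTATION OF THE PLAN

### A. The executor

Fix a plan on the empty floor. Any plan made for some clutter is also such a plan. Between consecutive actions, the executor maintains two conditions.

**(I1)** An object whose planned center is outside all halls is at its planned position. Every other object is stored in the hall that contains its planned center.

**(I2)** If the robot's planned position is outside all cores, the robot has its planned pose. Otherwise it is at a road point of the same core.

The auxiliary action TRACK carries out the motion of one transit or transfer. Outside the cores, it replays the planned motion. When the planned position is in a core $N$, it looks up the last time during this action at which the planned position is in $N$. If that time is the end of the action, TRACK stops. Otherwise the planned position at that time lies on the boundary of $N$, and so is a road point. The robot goes there by Lemma 3, turns to the planned heading and resumes the replay.

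A transit is executed by TRACK alone. A transfer is executed by Algorithm 1.

> **Algorithm 1.** Transfer of object $i$, planned from $\mathbf p$ to $\mathbf p'$.
>
> 1. If $\mathbf p$ is outside all halls, grasp $i$. Otherwise:
>    - if the planned robot position is in the core, FETCH $i$;
>    - if not, follow the ramp, FETCH $i$, return to the end of the ramp and follow it backward.
> 2. TRACK the loaded motion.
> 3. If $\mathbf p'$ is outside all halls, release $i$. Otherwise:
>    - if the planned robot position is in the core, STORE $i$;
>    - if not, follow the ramp, STORE $i$, return to the end of the ramp and follow it backward.

**Proposition 1.** Let $\sigma\ge C_0b$ and let the actual clutter be $\sigma$-separated. Suppose that each hall has as many usable lots as the storage rule ever requires for the plan. Then the executor succeeds. Under the sparse rule, it grasps exactly the planned sequence of objects, and its motion is itself a plan.

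*Proof.* Both conditions hold initially, since the halls avoid $K$.

TRACK handles each core at most once per action, so it terminates, and it preserves (I2). During replay, the robot and its load avoid the walls and the objects resting outside the halls, because the plan does. They also stay more than $R-6b$ from every spine, and so avoid all obstacles and lots. The rest of TRACK takes place on the road.

If $\mathbf p$ is outside the halls, the planned robot position is within $b$ of $\mathbf p$ and hence outside the cores. By (I1) and (I2), the planned grasp is then available. The same argument applies to a release outside the halls.

If $\mathbf p$ or $\mathbf p'$ lies in a hall, Lemma 1 shows that the planned robot position lies in no other hall's core. Where a ramp is needed, Definition 2 and (I1) supply the hypothesis of Lemma 5, and following the ramp backward restores the planned pose. FETCH and STORE succeed by Lemmas 3 and 4.

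Both conditions therefore hold after every action. The goals lie outside the halls, so (I1) at the end says that the task is complete.

Under the sparse rule, each transfer makes one grasp, of the planned object. Every grasp or release occurs either in a lot holding no other object, or at a planned pose away from the lots. The condition of Definition 2 holds in both cases. ∎

The *occupancy* of a hall is the largest number of object centers that the plan has in it at one time.

**Corollary 1.** Let $\sigma\ge C_0b$. If every hall $H$ has occupancy at most $A(H)/(800b^2)$, then the executor succeeds in every $\sigma$-separated clutter, with the planned sequence of grasps.

*Proof.* Use the sparse rule with $L=20b$. By (4), each hall has at least $A(H)/(800b^2)$ usable lots. ∎

### B. One plan for all clutters

We can now show that the densest clutter, slightly thickened, is at least as hard as every other.

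**Theorem 1.** Under Assumption 1 there is a constant $C$ with the following property. Let $0<\varepsilon<1$ and $\sigma\ge Cb/\varepsilon^4$. Let $\mathcal D$ be a $\delta$-densest $\sigma$-separated clutter with $\delta\le10^{-5}\varepsilon^2$. Form $\mathcal D_\varepsilon$ by replacing each obstacle with its closed $(\varepsilon\sigma/2)$-neighborhood.

Then $\mathcal D_\varepsilon$ is $(1-\varepsilon)\sigma$-separated. Given any plan in $\mathcal D_\varepsilon$ with $m$ grasps, the executor succeeds in every $\sigma$-separated clutter, using at most $Cm/\varepsilon^4$ grasps.

*Proof.* The separation claim follows from the triangle inequality. Use the paged rule with $L=2000b/\varepsilon^2$. Take $C$ large enough that $\sigma\ge C_0b$ and $R\ge1300L/\varepsilon^2$. In particular, $2s\le\varepsilon R$.

Fix a hall $H$, and let $\Phi=|F|$ be the area that $\mathcal D$ leaves free in it. The sums below run over the obstacles of $\mathcal D$ in $H$.

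No point can be added to $\mathcal D$, so every point of the class of $H$ is within $\sigma$ of one of these obstacles. Every point of $H$ is therefore at distance less than $R+\sigma/2+\sigma=7R$ from one of them. By (1),
$$\Phi\le\sum v_O(7R)\le\frac{49}{\varepsilon^2}\sum v_O(\varepsilon R).\tag{5}$$

A planned center in $H$ is at least $\varepsilon\sigma/2=2\varepsilon R$ from every obstacle of $\mathcal D$. Its page has diameter less than $2s$, so the page lies in $\Gamma^{R+2s}\setminus\bigcup O^{\varepsilon R}$. By Lemma 2(ii) and (5), the number $P$ of pages ever used in $H$ satisfies
$$Ps^2\le\Big(1+\frac{6L}{R}-\frac{\varepsilon^2}{49}\Big)\Phi .$$
Lemma 2(i) gives $2s^2\le(L/R)\Phi$. Including the two spare lots, we obtain
$$(P+2)s^2\le\Big(1+\frac{7L}{R}-\frac{\varepsilon^2}{49}\Big)\Phi .\tag{6}$$

Let $U$ be the number of usable lots that the actual clutter leaves in $H$. By (4), Lemma 2(iv) and $s/L=1-10b/L$,
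$$Us^2\ge\Big(1-\frac{6L}{R}-6\delta-\frac{20b}{L}\Big)\Phi .\tag{7}$$
Our choices give
$$\frac{13L}{R}+\frac{20b}{L}+6\delta\le\Big(\frac1{100}+\frac1{100}+\frac6{10^5}\Big)\varepsilon^2<\frac{\varepsilon^2}{49}.$$
Comparing (6) with (7) yields $U\ge P+2$, so Proposition 1 applies. Each planned transfer costs at most $4M+5\le C/\varepsilon^4$ grasps. ∎

The paged rule adds grasps, and those inside a bay need not satisfy the last condition of Definition 2. A larger loss in separation removes both drawbacks.

**Theorem 2.** Under Assumption 1 there is a constant $C$ with the following property. For every task and every $\eta\ge b$, there is an $\eta$-separated clutter $\mathcal D'$ such that, given any plan in $\mathcal D'$, the executor succeeds in every $C\eta$-separated clutter. Its motion is a plan with the same sequence of grasped objects.

*Proof.* Put
$$\lambda=\min\Big\{\frac{\rho_-^2}{30000\,b^2},\ C_0^{-1/2}\Big\},\qquad \ell=\frac\eta\lambda,\qquad \sigma=\frac\eta{\lambda^2},\qquad C=\lambda^{-2}.$$
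Let $\mathcal D$ be a $\frac1{12}$-densest $\sigma$-separated clutter. In each hall, select the closed squares of the grid $\ell\mathbb Z^2$ that lie in the set $F_\eta$ of $\mathcal D$. Shrink each concentrically to side $\ell-\eta$, and add them all to $\mathcal D$. By construction and Lemma 1, the result $\mathcal D'$ is $\eta$-separated.

Fix a hall, and let $\Phi$ be the area that $\mathcal D$ leaves free in it. An object centered in $H$ lies in $\Gamma^{R+b}$. The part of this set not covered by $\mathcal D'$ is contained in three pieces.

- The set $F\setminus F_{3\ell}$ has area at most $36\lambda\Phi$, by Lemma 2(iii).
- Every point of $F_{3\ell}$ lies in a selected square. The margins removed from these squares have total area at most $2\lambda\Phi$.
- The set $\Gamma^{R+b}\setminus H$ has area at most $12\lambda^2\Phi\le2\lambda\Phi$, by Lemma 2(ii).

Lemma 2(iv) gives $\Phi\le2A(H)$. For any plan in $\mathcal D'$, the occupancy of $H$ is therefore at most
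$$\frac{40\lambda\Phi}{\pi\rho_-^2}\le\frac{80\lambda A(H)}{\pi\rho_-^2}\le\frac{A(H)}{800b^2}.$$
Corollary 1 and Proposition 1 finish the proof. ∎

The clutters $\mathcal D_\varepsilon$ and $\mathcal D'$ are legitimate environments at the smaller separations. This gives the comparison with a fully informed planner.

**Corollary 2.** Let $\eta\ge b$. Suppose that every $\eta$-separated clutter admits a plan with at most $m$ grasps, where the plan may depend on the clutter.

(i) One offline plan succeeds in every $C\eta$-separated clutter, with a fixed sequence of at most $m$ grasps.

(ii) If $0<\varepsilon<1$ and $\eta\ge Cb/\varepsilon^4$, one offline plan succeeds in every $\eta/(1-\varepsilon)$-separated clutter, with at most $Cm/\varepsilon^4$ grasps.

## VII. AN EXAMPLE AND AN EXTENSION

### A. Planning on the empty floor

**Theorem 3.** (i) Under Assumption 1, if $\sigma\ge Cb\sqrt n$, then every plan on the empty floor can be executed in every $\sigma$-separated clutter, with the same sequence of grasps.

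(ii) Let the objects have a common radius $\rho>r/2$, and let $2b\le\sigma\le\rho^2\sqrt n/(100b)$. There is a task in a simple polygon that has a plan on the empty floor, but that no collision-free motion completes in a certain $\sigma$-separated clutter consisting of one square.

*Proof.* (i) Lemma 2(i) gives $A(H)\ge\pi\sigma^2/16$. Thus $A(H)/(800b^2)\ge n$ once $\sigma\ge64b\sqrt n$. Take $C=C_0$ and apply Corollary 1.

(ii) Choose $w$ with $\max\{r,\rho\}<w<2\rho$, and put $\ell=20b\lceil\sqrt n\rceil$. The workspace is a square room with a dead-end corridor:
$$\mathcal W=\big([-\ell,0]\times[-\ell/2,\ell/2]\big)\cup\big([0,4b(n+1)]\times[-w,w]\big).$$
The robot starts at the origin and object $j$ at $(4bj,0)$. The task is to reverse the order of the objects on these positions.

On the empty floor, the robot pulls the objects out one by one. It places them at the centers of distinct cells of a grid of side $20b$ in the room, and then pushes them back in the required order. Neighboring centers are at least $4b$ apart at every grasp and release, so this is a plan.

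Now place a concentric square of side $\ell-2(\sigma+r)$ in the room. This clutter is $\sigma$-separated. An object center with positive abscissa has ordinate in $[-(w-\rho),w-\rho]$. Since $w<2\rho$, two such centers never have the same abscissa. Object $n$ therefore remains rightmost until its center reaches abscissa $0$. It must do so, because it is not rightmost at the goal.

At that moment all objects lie in the free part of the room together with $[0,\rho]\times[-w,w]$. The area of this region is at most
$$4\ell(\sigma+r)+2w\rho\le7\ell\sigma\le280\,b\sigma\sqrt n\le2.8\,n\rho^2<n\pi\rho^2,$$
a contradiction. ∎

This task needs temporary placements, so it lies outside the action set of [1]. It shows that a separation independent of $n$ cannot support planning on the empty floor once such placements are allowed.

### B. Nonconvex obstacles

A compact set has *reach* at least $t$ if every point at distance less than $t$ from it has a unique nearest point in it. A condition of this kind is used for wall following in [4].

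**Corollary 3.** Theorems 1–3 remain true if, in Definition 1, "convex" is replaced by "contractible and of reach at least $\sigma/2$", and densest clutters are taken in this larger family.

*Proof.* The family contains points and squares, and $\delta$-densest clutters exist for $\delta>0$. Beyond this, the proofs use convexity in three places. Federer's results [17] give a replacement for each.

- Formula (2) holds for a contractible planar set whenever $t$ is below its reach. We use it only for $t\le R<\sigma/2$.
- For such $t>0$, the closed $t$-neighborhood is a topological disk with $C^{1,1}$ boundary. This is what Lemma 3 requires.
- That neighborhood has reach at least $\sigma/2-t$. Hence $\mathcal D_\varepsilon$ is again $(1-\varepsilon)\sigma$-separated. ∎

## VIII. CONCLUSION AND FUTURE WORK

For the sizes and plans considered here, widely separated clutter affects what can be guaranteed essentially through one number per hall, its guaranteed free area. A single plan for a thickened densest clutter serves all environments, and the relative loss in separation vanishes as $\sigma/b$ grows.

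Several questions remain. We do not know the best dependence of that loss on $\sigma/b$, or what survives near $\sigma=2b$. Lemma 5 uses both the bound on the robot's size and the condition on grasps, and we do not know whether either is necessary. It would also be useful to compute nearly densest clutters efficiently, and to obtain a comparable guarantee for distance traveled.
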